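\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\begin{document}

\title{On the number of inner iterations in the Picard-SHSS method\\ for absolute value equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Picard-SHSS method of Miao, Xiong and Wen solves the absolute value equation $Ax-|x|=b$ with a non-Hermitian positive definite matrix $A$. Their convergence theorem assumes $\eta=\|A^{-1}\|_2<1$ and an admissible shift $\alpha$, and it asks for a number of inner iterations that grows like $\log\frac1{1-\eta}$. Under the same assumptions we prove a new bound on this number. A family of real $2\times2$ matrices attains the bound up to an absolute constant. If the Hermitian part of $A-I$ is positive semidefinite, the bound does not depend on $\eta$, and it is $O(1+\sqrt\alpha)$ when $\alpha$ is at least the quasi-optimal shift of the inner iteration. For these matrices we also prove convergence for solvable equations with $\eta=1$, provided the numbers of inner iterations eventually exceed the bound but do not tend to infinity.

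\medskip\noindent\textbf{Keywords} Absolute value equation $\cdot$ Inexact Picard iteration $\cdot$ Single-step HSS iteration $\cdot$ Convergence
\end{abstract}

\section{Introduction}\label{S1}

This paper is concerned with the iterative solution of the absolute value equation (AVE)
\begin{equation}\label{ave}
Ax-|x|=b,
\end{equation}
in which $A\in\mathbb C^{n\times n}$ and $b\in\mathbb C^n$ are given and $|x|=(|x_1|,\dots,|x_n|)^T$. Over the reals, (\ref{ave}) and the more general equation $Ax+B|x|=b$ of Rohn \cite{Rohn} are closely tied to linear complementarity problems; see \cite{MM} and the survey \cite{Survey}.

If $\eta=\|A^{-1}\|_2<1$, then (\ref{ave}) has exactly one solution for each $b$ \cite{MM}, and this solution is the limit of the Picard iteration \cite{RHF}
\begin{equation}\label{picard}
Ax^{(k+1)}=|x^{(k)}|+b,\qquad k=0,1,2,\dots.
\end{equation}
Inexact Picard methods replace the linear solve in (\ref{picard}) by $l_k$ steps of an inner iteration. Bai and Yang \cite{BY} used the Hermitian and skew-Hermitian splitting (HSS) iteration \cite{BGN} in this way for weakly nonlinear systems, and Salkuyeh \cite{Sal} applied their method to (\ref{ave}). Miao, Xiong and Wen \cite{MXW} used the cheaper single-step HSS (SHSS) iteration of Li and Wu \cite{LW}, which depends on a shift $\alpha>0$. Let $T$ be its iteration matrix. Theorem~1 of \cite{MXW} states that, for positive definite $A$ with $\eta<1$ and for $\alpha$ in the range (\ref{alpha}) below, the resulting Picard-SHSS method converges whenever $\liminf_k l_k\ge N$, where
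\begin{equation}\label{old}
\|T^s\|_2<\frac{1-\eta}{1+\eta}\qquad\text{for all }s\ge N.
\end{equation}
The results for other inner iterations \cite{Sal,Gu} have the same form, and this is the form reported in \cite{Survey}. When $l_k\equiv1$ the method is a matrix splitting iteration, for which norm conditions are given in \cite{ZWL,LC}.

Condition (\ref{old}) asks for more and more accurate inner solves as $\eta\to1$. In other settings a fixed number of warm-started inner steps is known to be enough, for example in linear two-stage methods based on $H$-splittings \cite{FS} and in nested primal-dual methods \cite{CL}. It is therefore natural to ask how many inner steps the Picard-SHSS method needs. We prove, under the assumptions of \cite{MXW}, that
\[
N=O\left(1+\frac{\log(1+\sqrt\omega)}{\log(1/\tau)}\right)
\]
steps suffice. Here $\tau<1$ is the usual bound for $\|T\|_2$, the number $\omega$ is given explicitly in (\ref{omega}), and the implied constant is absolute. We also prove a matching lower bound for a family of real $2\times2$ matrices and every admissible $\alpha$.

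The answer changes character when the smallest eigenvalue $\lambda$ of the Hermitian part of $A$ passes through $1$. For $\lambda<1$ the growth of $N$ as $\eta\to1$ is governed by $(1-\lambda)/(1-\eta)$ in place of $1/(1-\eta)$. For $\lambda\ge1$, which over the reals is exactly the class of monotone AVEs \cite[Proposition 2.1]{WX}, the bound does not involve $\eta$. For instance, let $\lambda=1$ and $\alpha\ge\max\{1,\sigma^2\}$, where $\sigma$ is the norm of the skew-Hermitian part of $A$. Then $O(\sqrt\alpha)$ steps suffice and this order is best possible, while (\ref{old}) can require more than $\alpha\log\frac{1+\eta}{1-\eta}$ steps. The analysis also reaches solvable equations with $\lambda=\eta=1$. Such equations can be solved by methods of other kinds \cite{CYH,WX}, but the exact Picard iteration may cycle on them.

Section~\ref{S2} recalls the method and proves the convergence theorem and the lower bound. Section~\ref{S3} compares the old and new conditions on examples.

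\section{The Picard-SHSS method}\label{S2}

We first fix the notation. Let $H=\frac12(A+A^*)$ and $S=\frac12(A-A^*)$. As in \cite{MXW}, $A$ is called non-Hermitian positive definite if $H$ is positive definite; the case $S=0$ is allowed. For Hermitian matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite. Throughout,
\[
\lambda=\lambda_{\min}(H)>0,\qquad \sigma=\|S\|_2,\qquad \eta=\|A^{-1}\|_2 .
\]
The SHSS iteration \cite{LW} comes from the splitting $A=M-(\alpha I-S)$ with $M=\alpha I+H$. Its iteration matrix is $T=M^{-1}(\alpha I-S)=I-M^{-1}A$. Using it inside (\ref{picard}) gives the following method.

\medskip\noindent\textbf{The Picard-SHSS iteration method} \cite{MXW}: \emph{Choose $\alpha>0$, a vector $x^{(0)}\in\mathbb C^n$ and positive integers $l_0,l_1,\dots$. For $k=0,1,2,\dots$:}
\begin{itemize}
\item[(1)] \emph{start from $x^{(k,0)}=x^{(k)}$;}
\item[(2)] \emph{for $j=0,\dots,l_k-1$, solve $(\alpha I+H)x^{(k,j+1)}=(\alpha I-S)x^{(k,j)}+|x^{(k)}|+b$;}
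\item[(3)] \emph{put $x^{(k+1)}=x^{(k,l_k)}$.}
\end{itemize}

We call $\alpha$ admissible if it lies in the range used in \cite{LW,MXW}, namely
\begin{equation}\label{alpha}
\alpha>\max\left\{0,\frac{\sigma^2-\lambda^2}{2\lambda}\right\},
\end{equation}
and we put
\[
c=\alpha+\lambda,\qquad \tau=\frac{\sqrt{\alpha^2+\sigma^2}}{c},\qquad d=c(1-\tau),\qquad \xi=\log\frac1\tau .
\]
Then $\|T\|_2\le\tau<1$, $0<d\le\lambda$ and $\xi\ge d/c$. For $\sigma>0$ the quasi-optimal shift, which minimizes $\tau$, is $\alpha=\sigma^2/\lambda$. We shall often use
\begin{equation}\label{feas}
\lambda^2\le\eta^{-2}\le\lambda^2+\sigma^2<2\lambda c .
\end{equation}
The first inequality follows from $H\succeq\lambda I$, the second from applying $A$ to an eigenvector of $H$ for $\lambda$, and the third from (\ref{alpha}). Finally, let
\[
\mu=\frac{(1-\lambda)\eta^2}{1-\eta^2},\quad \nu=\frac{\lambda^{-2}-1}{1-\eta^2}\quad\text{if }\lambda<1\text{ and }\eta<1,
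\qquad \mu=\nu=0\quad\text{if }\lambda\ge1,
\]
and
\begin{equation}\label{omega}
\omega=\begin{cases}
\dfrac1c+\mu,&\lambda\le1,\\[8pt]
\dfrac{1-d}{c(\lambda-d)},&d\le1<\lambda,\\[8pt]
0,&d>1.
\end{cases}
\end{equation}

In the following theorem, condition (d) is that of \cite{MXW}, and (a) comes from a standard norm estimate which for $l_k\equiv1$ is found in \cite{ZWL,LC}. The new conditions are (b) and (c).

\begin{theorem}\label{T1}
Let $A\in\mathbb C^{n\times n}$ be non-Hermitian positive definite, let $\alpha$ satisfy (\ref{alpha}), and suppose that $\eta<1$ or $\lambda=\eta=1$. Let $N$ be a positive integer for which one of the following conditions holds:
\begin{itemize}
\item[\rm(a)] $d>1$ (with no restriction on $N$);
\item[\rm(b)] $d\le1$, $c\ge2$, $N\ge2$ and $\tau^N<1-100\sqrt\omega$;
\item[\rm(c)] $\tau^{N-3}\le\bigl(200(1+\nu)\bigr)^{-2}$;
\item[\rm(d)] inequality (\ref{old}).
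\end{itemize}
Then the following statements hold for every initial guess $x^{(0)}$.
\begin{itemize}
\item[\rm(i)] If $\eta<1$ and $\liminf_kl_k\ge N$, the Picard-SHSS iterates converge R-linearly to the unique solution $x^*$ of (\ref{ave}). If moreover {\rm(c)} holds and $l_k\ge N$ for all $k$, then
\begin{equation}\label{rate}
\|x^{(k)}-x^*\|_2\le\frac1\lambda\left(\frac{3+\eta^2}{4}\right)^{k/2}\|A(x^{(0)}-x^*)\|_2 .
\end{equation}
\item[\rm(ii)] If $\lambda=\eta=1$, equation (\ref{ave}) is solvable and $N\le\liminf_kl_k<\infty$, the iterates converge to a solution of (\ref{ave}).
\end{itemize}
There is an absolute constant $C$ such that the smallest $N$ satisfying one of {\rm(a)--(d)} obeys
\begin{equation}\label{order}
N\le C\left(1+\frac{\log(1+\sqrt\omega)}{\log(1/\tau)}\right).
\end{equation}
\end{theorem}

\begin{proof}
If $\eta<1$, the map $x\mapsto A^{-1}(|x|+b)$ is a contraction of $\mathbb C^n$, so (\ref{ave}) has a unique solution. In both cases fix a solution $x^*$ and an outer step with $l=l_k\ge N$. Put
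\[
e=x^{(k)}-x^*,\quad y_j=x^{(k,j)}-x^*,\quad w=|x^{(k)}|-|x^*|,\quad z=A^{-1}w,\quad r=e-z .
\]
Then $\|w\|_2\le\|e\|_2$, the vector $Ar=Ax^{(k)}-|x^{(k)}|-b$ is the residual, $y_l$ is the next error, and
\begin{equation}\label{inner}
y_0=e,\qquad y_{j+1}=Ty_j+M^{-1}w,\qquad y_j=z+T^jr .
\end{equation}
Under (a), the recursion and $\|M^{-1}\|_2=1/c$ give
\[
\|y_l\|_2\le\Bigl(\tau^l+\frac{1-\tau^l}{d}\Bigr)\|e\|_2\le\Bigl(\tau+\frac{1-\tau}{d}\Bigr)\|e\|_2 .
\]
Under (d) we have $\|y_l\|_2\le\bigl(\eta+(1+\eta)\max_{s\ge N}\|T^s\|_2\bigr)\|e\|_2$, as in \cite{MXW}. Both factors are less than $1$, and neither (a) nor (d) can hold when $\lambda=\eta=1$.

For (b) and (c) we add a correction term to the squared norm of the error, in the spirit of the modified norms of hypocoercivity theory \cite{Vil}. Let $G=M/c\succeq I$ and $\langle x,y\rangle=y^*Gx$. The symbol $\|\cdot\|$ without a subscript denotes the corresponding vector and operator norms. Thus $\|y\|_2\le\|y\|$, $\|G^{-1}y\|\le\|y\|_2$ and
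\[
\|T\|=\|M^{-1/2}(\alpha I-S)M^{-1/2}\|_2\le\tau .
\]
For a parameter $\gamma>0$ define
\begin{equation}\label{gamma}
\delta=\frac\gamma c,\qquad t=1-\delta,\qquad \Gamma=\frac1\gamma G^{-1}A-I,\qquad\text{so that}\quad T=tI-\delta\Gamma .
\end{equation}
In particular $\Gamma$ commutes with $T$. Steps 1--3 treat (b) with $\gamma=1$, and Step 4 treats (c) with $\gamma=\lambda$.

\step{Step 1. Two matrix estimates under (b).}
Here $\delta=1/c$ and $\tau-t=\delta(1-d)$, so $\frac12\le t\le\tau$. We claim that
\begin{equation}\label{inv}
\|(I+\Gamma)^{-1}\|\le\hat\eta:=\frac{\alpha\eta+1}{c}\le1,\qquad\text{with }\hat\eta<1\text{ if }\eta<1,
\end{equation}
and that
\begin{equation}\label{defect}
\|Ty\|^2\le t^2\|y\|^2+\tfrac94\,\delta\omega\|\Gamma y\|^2\qquad\text{for all }y .
\end{equation}

Let $Z=A^{-1}$ and $Z_H=\frac12(Z+Z^*)$. Since $Z^*HZ=ZHZ^*=Z_H$, we have $\|M^{1/2}Z\|_2^2=\|\alpha Z^*Z+Z_H\|_2\le\alpha\eta^2+\eta$. Hence $\chi=\|M^{1/2}ZM^{1/2}\|_2$ satisfies
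\[
\chi^2=\|M^{1/2}(\alpha ZZ^*+Z_H)M^{1/2}\|_2\le\alpha\eta(\alpha\eta+1)+\chi .
\]
It follows that $\chi\le\alpha\eta+1$, and $\|(I+\Gamma)^{-1}\|=\chi/c\le\hat\eta$. The rest of (\ref{inv}) is clear if $\lambda\ge1$.

If $\lambda<1$, then (b) gives $\delta+\mu=\omega<10^{-4}$. We have $\hat\eta=\eta+\delta(1-\lambda\eta)$ and
\[
1-\lambda\eta=(1-\eta)\bigl(1+(1-\lambda)\eta+\mu(1+\eta)\bigr)\le3(1-\eta).
\]
So $1-\hat\eta\ge(1-3\delta)(1-\eta)>0$, which completes the proof of (\ref{inv}). In this case (\ref{feas}) also gives $\eta^2>\delta/2$, so $\eta\le\hat\eta\le\eta+\delta\le(1+\sqrt{2\delta})\eta$. Consequently
\begin{equation}\label{muhat}
\frac{2(1-\lambda)\hat\eta^2}{1-\hat\eta^2}\le\frac{2(1+\sqrt{2\delta})^2}{1-3\delta}\,\mu\le\frac94\mu .
\end{equation}

To prove (\ref{defect}), write
\[
X:=\|Ty\|^2-t^2\|y\|^2=\delta^2\|\Gamma y\|^2-2t\delta\re\langle\Gamma y,y\rangle .
\]
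Since $H\succeq\lambda G$, we have $\re\langle\Gamma y,y\rangle=y^*(H-G)y\ge(\lambda-1)\|y\|^2$. This settles the case $\lambda=1$, where $\omega=\delta$.

Let $\lambda<1$. We may assume $\re\langle\Gamma y,y\rangle<0$. Then $\hat\eta^{-2}\|y\|^2\le\|y+\Gamma y\|^2\le\|y\|^2+\|\Gamma y\|^2$. By (\ref{muhat}),
$-2\re\langle\Gamma y,y\rangle\le2(1-\lambda)\|y\|^2\le\frac94\mu\|\Gamma y\|^2$, and (\ref{defect}) follows.

Let $\lambda>1$. As $\tau+t\le3t$, we have the two bounds
\[
X\le(\tau^2-t^2)\|y\|^2\le3t\delta(1-d)\|y\|^2,\qquad X\le\delta^2\|\Gamma y\|^2-2t\delta(\lambda-1)\|y\|^2 .
\]
The convex combination that eliminates $\|y\|^2$ gives
\[
X\le\frac{3(1-d)}{3(1-d)+2(\lambda-1)}\,\delta^2\|\Gamma y\|^2\le\frac32\,\delta\omega\|\Gamma y\|^2 .
\]

\step{Step 2. An estimate along the inner iteration under (b).}
Put $v=G^{-1}w=(I+\Gamma)z$ and $g=\Gamma z$, and note that $\|v\|\le\|e\|$. Define
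\[
f_j=v-y_j=g-T^jr,\qquad \pi_j=\frac{\delta t^{l-j}}{1-t^l},\qquad F^2=\sum_{j=1}^l\pi_j\|f_j\|^2 .
\]
The weights $\pi_1,\dots,\pi_l$ sum to $1$. We claim that
\begin{equation}\label{window}
\|(I-T^j)g\|^2\le950F^2,\qquad 0\le j\le l .
\end{equation}

Let $\Lambda=\min\{l,2c\}$ and $m=\lfloor\Lambda/2\rfloor$. Either $\Lambda\in\{2,3\}$ or $\Lambda\ge4$, so $m\ge1$ and $\Lambda\le3m$. Let $W=\{l-2m+1,\dots,l\}$ and
\[
p_i=m^{-2}\max\{0,\,m-|i-(l-m)|\}.
\]
These weights are supported in $W$ and satisfy $\sum p_i=1$ and $\sum p_i^2\le1/m$. Moreover $|p_{i-1}-p_i|$ equals $m^{-2}$ on $W$ and vanishes elsewhere. Averaging the identity $(I-T)g=(I-T)f_i+f_{i+1}-f_i$ with these weights gives
\[
(I-T)g=(I-T)\sum_{i\in W}p_if_i+\sum_{i\in W}(p_{i-1}-p_i)f_i .
\]
Multiply by $I+T+\dots+T^{j-1}=c(I+\Gamma)^{-1}(I-T^j)$, whose norm is at most $\Lambda$ by (\ref{inv}). The Cauchy--Schwarz inequality yields
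\[
\|(I-T^j)g\|^2\le\left(\frac2{\sqrt m}+\frac{\sqrt2\,\Lambda}{m^{3/2}}\right)^2\sum_{i\in W}\|f_i\|^2
\le\frac{(2+3\sqrt2)^2}{m}\sum_{i\in W}\|f_i\|^2 .
\]
The function $(1-1/c)^{-(2c-1)}$ decreases in $c$ and equals $8$ at $c=2$. So for $i\in W$ we have $1/\pi_i\le t^{-(2c-1)}\min\{l,c\}\le8\Lambda\le24m$. Since $24(2+3\sqrt2)^2<950$, this proves (\ref{window}).

\step{Step 3. Decrease of the error under (b).}
We have $y_{j+1}=Ty_j+\delta v$ and $Ty_j-tv=-f_{j+1}$. Expanding the squares shows that
\[
\|y_{j+1}\|^2=\frac1t\|Ty_j\|^2+\delta\|v\|^2-\frac\delta t\|f_{j+1}\|^2 .
\]
Put $a_l=1-t^l$, $D_l=1-\tau^l$ and $\hat\omega=D_N^2/4400$. By (b), $\hat\omega>\frac94\omega$, so (\ref{defect}) gives
\begin{equation}\label{energy}
\|y_{j+1}\|^2\le t\|y_j\|^2+\delta\|e\|^2+\frac\delta t\bigl(\hat\omega\|\Gamma y_j\|^2-\|f_{j+1}\|^2\bigr).
\end{equation}
By (\ref{inner}), $\Gamma y_j=T^j\Gamma e+(I-T^j)g$. Hence (\ref{window}) implies
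\begin{equation}\label{Gy}
\|\Gamma y_j\|^2\le2\|\Gamma e\|^2+1900F^2\quad(j<l),\qquad
\|\Gamma y_l\|^2\le\tau^l\|\Gamma e\|^2+\frac{950}{D_l}F^2 .
\end{equation}
Multiplying (\ref{energy}) by $t^{l-1-j}$ and summing over $0\le j<l$, we obtain
\begin{equation}\label{sum}
\|y_l\|^2\le\|e\|^2+\frac{a_l}{t}\Bigl(2\hat\omega\|\Gamma e\|^2-(1-1900\hat\omega)F^2\Bigr).
\end{equation}

Now define
\[
V_1(y)=\|y\|^2+\kappa\|\Gamma y\|^2,\qquad \kappa=\frac{5\hat\omega a_N}{2tD_N}.
\]
The quotient $a_l/D_l$ is nonincreasing in $l$. Indeed, it is a fixed multiple of the mean of the nonincreasing numbers $(t/\tau)^i$, $0\le i<l$, with weights $\tau^i$. Since $a_l$ and $D_l$ increase, for $l\ge N$ we get
\[
\kappa D_l\ge\frac{a_l}{t}\cdot\frac{5\hat\omega}2,\qquad
\frac{\kappa}{D_l}\le\frac{a_l}{t}\cdot\frac{5\hat\omega}{2D_N^2}.
\]
Add $\kappa$ times the second inequality of (\ref{Gy}) to (\ref{sum}). As $(1900+2375)/4400<49/50$ and $a_l/t\ge\delta$, the result is
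\begin{equation}\label{V1}
V_1(y_l)\le V_1(e)-\delta\Bigl(\frac{\hat\omega}2\|\Gamma e\|^2+\frac1{50}F^2\Bigr).
\end{equation}
If $\eta<1$, then $\Gamma$ is nonsingular by (\ref{inv}). So $V_1$ contracts by a factor less than $1$ that is independent of $k$ and of $l\ge N$. This proves (i) under (b).

\step{Step 4. Decrease of the error under (c).}
Now take $\gamma=\lambda$ in (\ref{gamma}), so that $\delta=\lambda/c$ and $0<t=\alpha/c\le\tau$. Consider the positive semidefinite form $Q(x,y)=y^*(H/\lambda-I)x$, and write $Q(y)=Q(y,y)$. From $G=I+\delta(H/\lambda-I)$ and $G\Gamma=t(H/\lambda-I)+S/\lambda$ we get
\begin{equation}\label{forms}
\langle x,y\rangle=y^*x+\delta Q(x,y),\qquad
\langle\Gamma x,y\rangle+\langle x,\Gamma y\rangle=2tQ(x,y).
\end{equation}
In particular $\delta Q(y)\le\|y\|^2$ and $\|(I+\Gamma)y\|^2=\|y\|^2+2tQ(y)+\|\Gamma y\|^2$. Define two seminorms by
\[
R(y)^2=\|\Gamma y\|^2+\delta Q(y),\qquad P(y)^2=R(y)^2+2tQ(y).
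\]
They satisfy
\begin{equation}\label{RP}
R(y)^2\le P(y)^2=\|(I+\Gamma)y\|^2-\|y\|_2^2\le\lambda^{-2}\|Ay\|_2^2-\|y\|_2^2 .
\end{equation}
By (\ref{forms}), $z^*\Gamma y=-\langle y,\Gamma z\rangle+2tQ(y,z)-\delta Q(\Gamma y,z)$. Therefore, for every $y$,
\begin{equation}\label{cross}
|z^*\Gamma y|\le\|\Gamma z\|\,\|y\|+2t\sqrt{Q(z)Q(y)}+\sqrt{\delta Q(z)}\,\|\Gamma y\|\le P(z)\,\|(I+\Gamma)y\| .
\end{equation}

Put $\epsilon=t^l$ and $\theta=1/(200(1+\nu))$. Condition (c) gives $l>3$ and $\tau^{(l-3)/2}\le\theta$, so $\epsilon\le\tau^l\le\theta^2$. Taking divided differences of the $l$th power at $t$, we have
\[
T^l=\epsilon I-\Gamma\Phi,\qquad \Phi=l\delta t^{l-1}I-\Gamma\Psi,
\]
where
\[
\Phi=\delta\sum_{i=0}^{l-1}t^iT^{l-1-i},\qquad \Psi=\delta^2\sum_{i=0}^{l-2}(i+1)t^iT^{l-2-i}.
\]
Since $t^i\le t^{i/2}\tau^{i/2}$ and $\delta/(1-\sqrt t)\le2$, these sums give $\|\Phi\|\le2\theta$ and $\|\Psi\|\le4\theta$. Also $l\delta t^{(l-1)/4}\le\delta\sum_{i\ge0}t^{i/4}\le4$, and hence $l\delta t^{l-1}\le4\sqrt{\epsilon\theta}\le4\theta$. Using $\|r\|\le\|r\|_2+\sqrt{\delta Q(r)}$, we find
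\begin{align}
\|(I+\Gamma)\Phi r\|&\le4\sqrt{\epsilon\theta}\,\|r\|+6\theta\|\Gamma r\|\le4\sqrt{\epsilon\theta}\,\|r\|_2+8\theta R(r),\label{e1}\\
\|T^lr\|_2&\le\epsilon\|r\|_2+2\theta R(r),\label{e2}\\
R(T^lr)&\le\tau^l\|\Gamma r\|+\epsilon\sqrt{\delta Q(r)}+\|\Phi\Gamma r\|\le3\theta R(r).\label{e3}
\end{align}

Write $P=P(z)$, so that $R(r)\le R(e)+P$. Expand $y_l=z+T^lr$ and use $2\re z^*r=\|e\|_2^2-\|z\|_2^2-\|r\|_2^2$. This gives
\[
\|y_l\|_2^2=(1-\epsilon)\|z\|_2^2+\epsilon\|e\|_2^2-\epsilon\|r\|_2^2-2\re z^*\Gamma\Phi r+\|T^lr\|_2^2 .
\]
By (\ref{cross})--(\ref{e3}) and $\theta\le1/200$,
\begin{align*}
2|z^*\Gamma\Phi r|&\le8\sqrt{\epsilon\theta}\,P\|r\|_2+16\theta P\bigl(R(e)+P\bigr)
\le\tfrac\epsilon2\|r\|_2^2+56\theta P^2+8\theta R(e)^2,\\
\|T^lr\|_2^2&\le2\epsilon^2\|r\|_2^2+16\theta^2\bigl(R(e)^2+P^2\bigr)
\le\tfrac\epsilon4\|r\|_2^2+\theta P^2+\theta R(e)^2,\\
R(y_l)^2&\le\bigl((1+3\theta)P+3\theta R(e)\bigr)^2\le3P^2+\tfrac1{10}R(e)^2 .
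\end{align*}
Define $V_2(y)=\|y\|_2^2+14\theta R(y)^2$. Adding these estimates and using $99\le100(1-\epsilon)$, we obtain
\[
V_2(y_l)\le(1-\epsilon)\bigl(\|z\|_2^2+100\theta P^2\bigr)+\epsilon\|e\|_2^2+\tfrac34\cdot14\theta R(e)^2-\tfrac\epsilon4\|r\|_2^2 .
\]
Recall that $\|z\|_2\le\eta\|e\|_2$, $\|Az\|_2\le\|e\|_2$ and $\lambda^{-2}-\eta^2\le(1+\nu)(1-\eta^2)$. So (\ref{RP}) gives
\[
\|z\|_2^2+100\theta P^2\le\bigl(\eta^2+100\theta(\lambda^{-2}-\eta^2)\bigr)\|e\|_2^2\le\frac{1+\eta^2}2\|e\|_2^2 .
\]
As $\epsilon\le\frac12$, we conclude that
\begin{equation}\label{V2}
V_2(y_l)\le\frac{3+\eta^2}4V_2(e)-\frac{t^l}4\|r\|_2^2 .
\end{equation}
By (\ref{RP}), $\|y\|_2^2\le V_2(y)\le\lambda^{-2}\|Ay\|_2^2$. This proves (i) under (c), including (\ref{rate}).

\step{Step 5. The case $\lambda=\eta=1$.}
We use the standard Fej\'er argument. Let $V=V_1$ under (b) and $V=V_2$ under (c). Then $V$ is the square of a norm that does not depend on $x^*$. For every solution $x^*$, the sequence $V(x^{(k)}-x^*)$ is eventually nonincreasing. So the iterates are bounded, and the terms subtracted in (\ref{V1}) or (\ref{V2}) tend to zero.

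Take a subsequence on which $l_k$ is bounded. Under (c), (\ref{V2}) gives $r\to0$ along it. Under (b), (\ref{V1}) gives $\Gamma e\to0$ and $f_1\to0$ along it. Since $f_1=t(v-e)+\delta\Gamma e$ and $(I+\Gamma)r=e-v+\Gamma e$, again $r\to0$. The residuals $Ar$ thus tend to zero along the subsequence, and some cluster point $\bar x$ solves (\ref{ave}). The eventually monotone sequence $V(x^{(k)}-\bar x)$ then tends to zero. This proves (ii).

\step{Step 6. The size of $N$.}
If $d>1$, take $N=1$. Let $d\le1$, and suppose first that $\sqrt\omega\le1/200$. If $c\ge2$, then (b) holds for all $N\ge2$ with $N\xi>200\sqrt\omega$, because $\ee^{-2u}\le1-u$ on $[0,\frac12]$. If $c<2$, then $\lambda>1$, since otherwise $\omega\ge1/c$. Thus $\nu=0$ and $1-d=\omega c(\lambda-d)\le4\omega$. It follows that $\xi\ge d/c\ge\frac14$, and (c) holds with an absolute constant $N$.

Suppose next that $\sqrt\omega>1/200$. If $\lambda\ge\frac12$, then $\nu\le8(1+\mu)\le8(1+\omega)$. So (c) holds once $(N-3)\xi\ge2\log(1800(1+\omega))$. If $\lambda<\frac12$, then $\frac{1+\eta}{1-\eta}\le\frac4{1-\eta^2}\le8(1+\omega)$. So (d) holds once $N\xi>\log(8(1+\omega))$. In this range of $\omega$, both logarithms are at most an absolute multiple of $\log(1+\sqrt\omega)$. This proves (\ref{order}).
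\end{proof}

\begin{remark}
If $\lambda\ge1$, then $\nu=0$ and $\omega\le1/(\lambda c)$, and (a)--(c) do not involve $\eta$. For $\eta<1$, take every $l_k$ equal to the least $N$ allowed by (c). Then $O\bigl((1+\xi^{-1})/(1-\eta)\bigr)$ inner steps in total halve the error bound (\ref{rate}), with no factor $\log\frac1{1-\eta}$. If $\lambda\ge1$ and $\alpha\ge\sigma^2/\lambda$, then $\tau^2\le\alpha/c$ and $\xi\ge\lambda/(2c)$, so (\ref{order}) becomes $N=O(1+\sqrt\alpha)$. None of these bounds depends on $n$ or on $\|H\|_2$.
\end{remark}

\begin{remark}
The proof uses only that $x\mapsto|x|$ is $1$-Lipschitz in the Euclidean norm. Theorem~\ref{T1} therefore also holds for $Ax+B|x|=b$ with $\|B\|_2\le1$, with $-B|x^{(k)}|$ in place of $|x^{(k)}|$ in the method. It applies as well to the residual-updating variant in \cite{MXW}, which produces the same iterates.
\end{remark}

We now turn to the lower bound. For $\eta<1$, let $N_*$ be the least positive integer such that the method converges to $x^*$ for all $b$, all $x^{(0)}$ and all sequences $\{l_k\}$ with $\liminf_kl_k\ge N_*$. This is the best value of $N$ that a theorem of the above form can give for the pair $(A,\alpha)$.

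\begin{theorem}\label{T2}
Let $\lambda,\sigma>0$ with $\lambda^2+\sigma^2>1$, let $\alpha$ satisfy (\ref{alpha}), and let
\[
A=A_\sigma=\begin{pmatrix}\lambda&-\sigma\\ \sigma&\lambda\end{pmatrix},
\qquad\text{so that}\quad\eta=(\lambda^2+\sigma^2)^{-1/2}<1 .
\]
Then
\[
N_*\ge\frac1{22}\cdot\frac{\log(1+\sqrt\omega)}{\log(1/\tau)} .
\]
If $\lambda=1$, then also $N_*>\sqrt\alpha$.
\end{theorem}

\begin{proof}
Here $d<\lambda$. If $d\ge1$, then $\omega=0$ and there is nothing to prove, so let $d<1$. Identify $\mathbb R^2$ with $\mathbb C$. Then $A$ and $T$ act as multiplication by
\[
a=\lambda+\ii\sigma=\eta^{-1}\ee^{\ii\psi}\quad\text{and}\quad
\zeta=\frac{\alpha-\ii\sigma}c=\tau\ee^{-\ii\vartheta},\qquad 0<\psi,\vartheta<\frac\pi2 .
\]
Choose $b$ so that $x^*=\pm(K,K)^T$. As long as the error $e$ lies in $\mathbb R^2$ and $\|e\|_2\le K$, we have $w=\pm e$. An outer step with $l$ inner steps then multiplies the error by
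\[
\rho_l^\pm=\zeta^l\pm\frac{1-\zeta^l}a=\zeta^l\pm\frac1c\sum_{j=0}^{l-1}\zeta^j .
\]
We claim that
\begin{equation}\label{stable}
|\rho_l^\pm|<1\qquad\text{for all }l\ge N_* .
\end{equation}
Suppose that $|\rho_l|\ge1$ for one of the signs and some $l\ge N_*$. Since $|\rho_j|\to\eta$, there is $l'>l$ with $0<|\rho_{l'}|<1$. Take $K=|\rho_l|$ and an initial error of norm $1$. Use $l$ inner steps when the error has norm at most $1$, and $l'$ otherwise. The norm of the error stays in $[\,|\rho_{l'}|,K]$, which contradicts the definition of $N_*$.

If $l\vartheta\le\arccos d$, then
\[
\re(\ee^{\ii l\vartheta}\rho_l^+)=\tau^l+\frac1c\sum_{j=0}^{l-1}\tau^j\cos((l-j)\vartheta)
\ge\tau^l+\frac{1-\tau^l}d\cos(l\vartheta)\ge1 .
\]
Hence (\ref{stable}) gives
\begin{equation}\label{arc}
N_*\vartheta>\arccos d\ge\sqrt{2(1-d)} .
\end{equation}
For $\lambda=1$ we have $1-d=\alpha(\sec\vartheta-1)\ge\alpha\vartheta^2/2$, and so $N_*>\sqrt\alpha$.

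We shall use the following consequence of $\vartheta<\pi/2$: any closed arc of length $\pi/2$ contains $l\vartheta$, modulo $2\pi$, for some integer $l\in[N_*,N_*+2\pi/\vartheta]$.

\step{Step 1. We show that $N_*\xi\ge\frac1{20}\min\{1,\sqrt\omega\}$.}
Suppose first that $d\le\frac12$. Then $N_*\vartheta>\pi/3$ by (\ref{arc}), so some $l\in[N_*,7N_*]$ has $\cos(l\vartheta-\psi)\le-1/\sqrt2$. For this $l$,
\[
1>\re(\ee^{\ii l\vartheta}\rho_l^-)=\tau^l-\eta\cos(l\vartheta-\psi)+\eta\tau^l\cos\psi\ge1-l\xi+\eta/\sqrt2 .
\]
Thus $N_*\xi\ge\eta/10$. By (\ref{feas}), $1/(\lambda c)<2\eta^2$, and clearly $\min\{1,\mu\}\le2\eta^2$. Since $\omega\le1/(\lambda c)+\mu$, we get $\min\{1,\omega\}\le4\eta^2$, and the assertion follows.

Now let $d>\frac12$, so that $\xi\ge1/(2c)$. If $c\le2$, then $N_*\xi\ge\frac14$. If $c>2$, then $\tau\ge\frac12$ and $\lambda-d=c\tau(1-\cos\vartheta)\ge c\vartheta^2/5$. So (\ref{arc}) gives
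\[
N_*^2\ge\frac{2c}5\cdot\frac{1-d}{\lambda-d}.
\]
For $\lambda\ge1$ the right side equals $\frac25c^2\omega$. For $\lambda<1$ we have
\[
c(\lambda-d)\le(2c-\lambda-d)(\lambda-d)=\sigma^2=\eta^{-2}-\lambda^2\le(1-\lambda)(\mu^{-1}+2),
\]
and therefore
\[
\frac{1-d}{\lambda-d}=1+\frac{1-\lambda}{\lambda-d}\ge1+\frac{c\mu}{1+2\mu}\ge\frac c3\min\{1,\omega\}.
\]
In both cases $(N_*\xi)^2\ge\frac1{30}\min\{1,\omega\}$, which is enough.

\step{Step 2. We show that $3N_*\xi>\log(2\mu)$ if $\lambda<1$.}
Put $\beta=1-\lambda$ and $\varphi=\arctan(\beta/\sigma)$. Since $\sigma^2>1-\lambda^2$, we have
\[
\cos2\varphi=\frac{\sigma^2-\beta^2}{\sigma^2+\beta^2}>\lambda>d .
\]
By (\ref{arc}), $2\varphi<\min\{N_*\vartheta,\pi/2\}$. Hence some $l\in[N_*,3N_*]$ has $l\vartheta\in[2\varphi,\pi]$ modulo $2\pi$: take $l=N_*$ if $N_*\vartheta\le\pi$, and use the arc $[\pi/2,\pi]$ otherwise. For this $l$,
\[
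\re\bigl((a-1)\zeta^l\bigr)=\tau^l|a-1|\sin(l\vartheta-\varphi)\ge\tau^l|a-1|\sin\varphi=\beta\tau^l .
\]
As $a\rho_l^+=1+(a-1)\zeta^l$, inequality (\ref{stable}) gives $1+2\beta\tau^l<\eta^{-2}=1+\beta/\mu$. So $l\xi>\log(2\mu)$, as required.

\medskip
If $\omega\le4$, then $\log(1+\sqrt\omega)\le1.1\min\{1,\sqrt\omega\}$, and Step 1 proves the theorem. Let $\omega>4$. By (\ref{feas}), $c^2>\lambda c>\frac12$, so $1/c<2$. Hence $\lambda<1$ and $2\mu>\omega>1+\sqrt\omega$, and Step 2 proves the theorem.
\end{proof}

\begin{remark}
Let $\lambda$, $\sigma>0$, $\eta<1$ and $\alpha$ be prescribed subject to (\ref{alpha}) and (\ref{feas}). The matrix $A_\sigma\oplus A_s$ with $s=(\eta^{-2}-\lambda^2)^{1/2}$ has exactly these parameters. If $\lambda\ge1$, its first block shows that (\ref{order}) is sharp up to an absolute constant. If $\lambda<1$ and $\alpha\ge\sigma^2/\lambda$, its second block shows the same. Indeed, that block has the same $\omega$, and its value of $\log(1/\tau)$ is at most $\log(c/\alpha)\le2\xi$. In the remaining range, $\lambda<1$ and $\alpha<\sigma^2/\lambda$, we have proved sharpness only for $\eta=(\lambda^2+\sigma^2)^{-1/2}$.
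\end{remark}

\section{Numerical examples}\label{S3}

The figures in this section are evaluations of closed formulas and do not come from computer runs. The constants $100$ and $200$ in Theorem~\ref{T1} have not been optimized, so for moderate parameters (d) may still give the smallest $N$.

\begin{example}
Let $\lambda=1$ and $A=A_\sigma\oplus A_s$ with $0<s\le\sigma$. Then $\|T^l\|_2=\tau^l$ and $\xi\le1/\alpha$, so (\ref{old}) forces $N>\alpha\log\frac{1+\eta}{1-\eta}$. Take $\sigma=10^3$, $s=10^{-3}$ and the quasi-optimal shift $\alpha=10^6$. Then $\xi\approx5\cdot10^{-7}$, and (\ref{old}) requires $N>3\cdot10^7$. This requirement grows without bound as $s\to0$. Condition (b) holds with $N=2.2\cdot10^5$ for every $s$, although $\|T^N\|_2$ is still about $0.9$. By Theorem~\ref{T2}, no $N\le10^3$ is possible.
\end{example}

\begin{example}
The test matrices of \cite{Sal,MXW} are the convection-diffusion matrices
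\[
A=T_x\otimes I_m+I_m\otimes T_y+pI_{m^2},
\]
where $T_y=\operatorname{tridiag}(-1-qh/2,\,0,\,-1+qh/2)$, $T_x=T_y+4I_m$ and $h=1/(m+1)$. Here $\lambda=p+8\sin^2(\pi h/2)$ and $\sigma=2qh\cos(\pi h)$. Fix $q>0$ and $\alpha>0$. We take $p=1$, since for $p<1$ the hypotheses $\lambda>0$ and $\eta\le1$ cannot both hold on fine meshes.

By (\ref{feas}), $0<1-\eta=O(h^2)$. Also $\|T^l\|_2\ge|\det T|^{l/m^2}\ge(\alpha/(\alpha+9))^l$. So (\ref{old}) forces $N$ to grow at least like $\log(1/h)$. Condition (a) fails on fine meshes when $\alpha<q^2/\pi^2$. On the other hand, $\tau^2\le\alpha/(\alpha+1)$ as soon as $4q^2h^2\le\alpha$. Then (c) holds with the mesh-independent value
\[
N=3+\left\lceil\frac{4\log200}{\log(1+1/\alpha)}\right\rceil .
\]
\end{example}

\begin{example}
Let $n=1$, $A=1$ and $b=-2$, so that $\lambda=\eta=1$ and $x^*=-1$. Started from $x^{(0)}=0$, the exact Picard iteration alternates between $0$ and $-2$. From the same point, the $k$th Picard-SHSS step multiplies the error by $2\tau^{l_k}-1$, where $\tau=\alpha/(\alpha+1)$. The method converges for bounded $l_k$. It fails to converge if $\tau^{l_k}<\frac12$ for all $k$ and $\sum_k\tau^{l_k}<\infty$. So the assumption $\liminf_kl_k<\infty$ in Theorem~\ref{T1}(ii) cannot be dropped.
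\end{example}

\end{document}
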